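\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Kl}{K^{\mathrm{late}}}

\title[Inverse Integer Optimization via Nested Elimination]{Online Inverse Integer Linear Optimization via Nested Elimination: A Trichotomy for the Number of Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
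In online inverse integer linear optimization, a learner commits to a weight in $\R^d$, an action set arrives, and a mistake occurs if the weight selects a different action from the agent's.
On M-convex action sets $O(d\log d)$ mistakes suffice, while the bounds available for general integer programs are quadratic in $d$ or worse.
This paper locates the boundary between the two regimes.
Fix any finite list of exchange patterns, and allow the action sets whose edge directions follow these patterns.
We prove that the minimax number of mistakes is $\Theta(d)$, $\Theta(d\log d)$ or $d^{2-o(1)}$, according as the longest pattern involves one, two, or at least three coordinates.
In the last case it lies between $\Omega(d^2/\log\log d)$ and $O(d^2)$, even for randomized learners, whereas a learner that sees the action set before choosing its weight needs only $\Theta(d\log d)$ mistakes.
For exchanges of $s$ coordinates with entries up to $M$, the minimax number is $\Theta(d^2\log(sM))$ once $s$ exceeds any fixed iterated logarithm of $d$.
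\end{abstract}

\maketitle

\section{Introduction}

Inverse optimization infers an agent's objective from its decisions.
In the online linear version \cite{BPS}, the learner holds a weight, proposes the action that is best under it, and then sees the action the agent took.
For weights and actions in the unit ball, the regret of this problem is now settled: it is $\Theta(\sqrt d)$ for long horizons, and efficient algorithms attain this rate \cite{Sakaue,Gupta,Zhou}.

For integer programs one can ask for more, namely that the proposal be exactly right in all but a bounded number of rounds.
Kitaoka \cite{Kitaoka} proved such mistake bounds class by class.
They are polynomial in $d$ for M-convex action sets and exponential for the other classes.
For M-convex sets, Oki and Sakaue \cite{OS} obtain $O(d\log d)$.
In general, the cutting-plane argument of Maass and Tur\'an \cite{MT} gives a polynomial bound, but one of order at least $d^2$.
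Which structures of the forward problem allow nearly linearly many mistakes?

In an M-convex set, one moves between actions by exchanging one item for another.
It is tempting to expect that any bounded exchange, such as two items for one, is equally benign.
Indeed, the agent's entire behavior is then still described by $O(d\log d)$ bits.
This paper shows that the expectation fails for \emph{every} exchange involving three or more coordinates.
There are three results, summarized in Table~\ref{tab:comparison}.

\begin{itemize}
\item \textbf{A trichotomy.}
For every finite list of exchange patterns, the minimax number of mistakes is $\Theta(d)$, $\Theta(d\log d)$ or $d^{2-o(1)}$, and the length of the longest pattern decides which (Theorem~\ref{thm:tri}).
The near-quadratic case already includes the choice between a direct route and a route with one stop.

\item \textbf{A polynomial price for committing to a weight.}
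In the near-quadratic case, a learner that may look at the action set before choosing its weight makes only $\Theta(d\log d)$ mistakes.
Commitment costs a constant factor in minimax regret, but a factor $d^{1-o(1)}$ in mistakes.

\item \textbf{Tight bounds for sparse exchanges.}
If exchanges involve $s$ coordinates with entries up to $M$, cutting planes make $O(d^2\log(sM))$ mistakes.
We prove that this is optimal once $s$ exceeds any fixed iterated logarithm of $d$.
For constant $s\ge3$ and $M$, it is optimal up to the $(s-1)$-fold iterated logarithm (Theorem~\ref{thm:sM}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Minimax number of mistakes when edge directions have at most $s$ nonzero entries, each at most $M$ in absolute value. In the first three rows $s$ and $M$ are constants. In the last row $k$ is any constant. A late learner sees the action set first.}
\label{tab:comparison}
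{\footnotesize
\begin{tabular}{llll}
\toprule
Exchanges & Late learner & Cutting-plane bound & This paper\\
\midrule
$s=2$ & $\Theta(d\log d)$ & $O(d^2)$ & $\Theta(d\log d)$\\
$s=3$ & $\Theta(d\log d)$ & $O(d^2)$ & $\Omega(d^2/\log\log d)$\\
$s\ge4$ & $\Theta(d\log d)$ & $O(d^2)$ & $\Omega(d^2/\log^{(s-1)}d)$\\
$s\ge\log^{(k)}d$ & $O(ds\log(dM))$ & $O(d^2\log(sM))$ & $\Theta(d^2\log(sM))$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the model.
Section~\ref{sec:construction} presents the construction behind the lower bounds.
Section~\ref{sec:main} states the theorems, and Section~\ref{sec:classes} applies them to concrete problem classes.
The appendices contain the proofs.

\section{Related work}\label{sec:related}

\paragraph{Regret and mistakes in online inverse optimization}
The regret bound $O(\sqrt T)$ for $T$ rounds \cite{BPS} was improved to $O(d\log T)$ in \cite{Gollapudi,STBO}, and an efficient $O(d)$ bound was given in \cite{Cai}.
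Sakaue \cite{Sakaue} reached the optimal $O(\sqrt d)$ with a learner that does not commit to a weight.
Gupta et al.\ \cite{Gupta} and Zhou \cite{Zhou} reached it with efficient learners that do.
These regret bounds do not imply polynomial mistake bounds, because a wrong integer action can have exponentially small regret.
The closest works on mistakes are \cite{Kitaoka,OS}, which give upper bounds.
Our classification by edge directions follows the use of test sets in \cite{Kitaoka}.

\paragraph{Learning from counterexamples}
Counting mistakes here amounts to learning a halfspace from proper equivalence queries \cite{Angluin}.
Maass and Tur\'an \cite{MT} did this on integer grids by cutting planes, and Theorem~\ref{thm:sM}(i) is their argument applied to sparse vectors.
Their quadratic lower bound uses dense examples and holds for improper learners too.
No argument of that kind can exceed $O(d\log d)$ for bounded exchanges, because of the halving algorithm \cite{Littlestone}.
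Gaps between proper and improper learning for general classes are studied in \cite{HLM}.

Several ingredients have precedents.
One stage of our elimination game is Angluin's adversary for singletons \cite{Angluin}, and repeating it at decreasing scales resembles lower bounds for decision lists \cite{Simon}.
Simulating large coefficients by $\pm1$ coefficients is in the spirit of \cite{Hastad,AV}.
The step specific to this paper is to nest elimination games inside one another while keeping all inequalities sparse.

\section{Problem setting}\label{sec:setting}

We write $\log$ for the binary logarithm and $\log^{(k)}$ for its $k$-fold iterate, with $\log^{(0)}d=d$.
Let $V\subset\Z^d\setminus\{0\}$ be finite, with $V=-V$.
A \emph{$V$-menu} is a nonempty finite action set $X\subset\Z^d$ such that every edge of $\Conv X$ is parallel to a vector of $V$.

The agent's weight $\theta^*$ lies in the Euclidean unit ball and is fixed before play.
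In round $t$ the learner announces a weight $\hat\theta^t$ in the unit ball.
The environment, knowing $\hat\theta^t$, presents a menu $X^t$.
A solver returns an arbitrary maximizer $\hat x^t$ of $\ip{\hat\theta^t}{\cdot}$ on $X^t$.
The learner then observes $X^t$ and the agent's action $x^t$.
Only the direction of a weight matters, so we rescale weights freely.

\begin{assumption}
Each $X^t$ is a $V$-menu, and $x^t$ is the unique maximizer of $\ip{\theta^*}{\cdot}$ on $X^t$.
\end{assumption}

\paragraph{Performance criteria}
Round $t$ is a \emph{mistake} if $\hat x^t\ne x^t$.
Let $K(V)$ be the infimum, over randomized learners, of the worst-case expected total number of mistakes.
The worst case is over $\theta^*$, the environment, the solver and the horizon.
Let $\Kl(V)$ be the same quantity for \emph{late} learners, which see $X^t$ before choosing $\hat\theta^t$.

\paragraph{Classes of exchanges}
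Let $V_{s,M}$ be the set of nonzero vectors of $\Z^d$ with at most $s$ nonzero entries, all in $[-M,M]$.
A \emph{pattern} is a tuple of nonzero integers.
For a finite nonempty set $\Gamma$ of patterns, let $V_d(\Gamma)$ consist of all vectors obtained by placing the entries of $a$ or $-a$, for some $a\in\Gamma$, on arbitrary distinct coordinates.
For example, M-convex sets are $V_d(\Gamma)$-menus for $\Gamma=\{(1,-1)\}$, and a two-for-one exchange is the pattern $(1,1,-1)$.

Write $v=v^+-v^-$ for the decomposition into positive and negative parts.

\begin{lemma}[Mistakes and exchanges]\label{lem:exchange}
After a mistake, the learner can find $v\in V$ with
\begin{equation}\label{eq:cut}
\ip{v}{\hat\theta^t}\le0<\ip{v}{\theta^*}.
\end{equation}
Conversely, if $v\in V$ satisfies \eqref{eq:cut}, the menu $\{v^+,v^-\}$ can be used to cause a mistake while revealing only $v$.
\end{lemma}

\section{Proposed construction: nested elimination}\label{sec:construction}

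We first build hard games in which a linear number of auxiliary linear forms may be used as if they were coordinates.
Appendix~\ref{app:translate} turns these games into menus.
Fix $B=2^b$ with an integer $b\ge0$, and put $\beta=\max(B,2)$.

\begin{definition}[Circuits and cuts]
A \emph{$B$-circuit of size $n$} is a list of $n$ linear forms, called \emph{nodes}, on a space $\R^I$.
The list starts with the coordinates.
Every later node is the sum of two different earlier nodes, or is $t$ times an earlier node for an integer $1\le t\le B$.
Nodes at different positions count as different even if they are equal as forms.
A \emph{cut of width $h$} is a formal combination of at most $h$ different nodes, in which one coefficient may be any integer in $[-B,B]$ and the others are $\pm1$.
\end{definition}

Multiplication by $\beta$ takes at most two nodes: if $B=1$, make a copy and add.

\begin{definition}[Games]\label{def:game}
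A \emph{game} consists of a $B$-circuit, a distinguished coordinate $p$, a finite set of cuts, and a finite probability space of \emph{secrets} $\omega$.
Each secret has a \emph{target} $\zeta_\omega\in\R^I_{\ge0}$ with $p(\zeta_\omega)=1$, and a \emph{teacher}.
The teacher is a function that takes any \emph{query} $z$ with $p(z)>0$, and either accepts it or returns a cut $f$ with
\[
f(z)\le-p(z)/2\qquad\text{and}\qquad f(\zeta_\omega)\ge0 .
\]
The game is \emph{strict} if the last inequality is always strict.
It has \emph{width} $h$ if all its cuts do, and \emph{height} $W\ge1$ if $|f(\zeta_\omega)|\le W$ for all its cuts $f$ and all secrets $\omega$.
A \emph{strategy} chooses each query deterministically from the earlier answers, or stops.
The game is \emph{$(T,\varepsilon)$-hard} if, for every strategy, the probability that one of the first $\lfloor T\rfloor$ queries is accepted is at most $\varepsilon$.
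\end{definition}

\paragraph{The search game}
This game has two nodes, the coordinates $p$ and $q$.
The secret $\omega$ is uniform on $\{0,\dots,B-1\}$ and its target is $(p,q)=(1,\omega)$.
On a query $z$, the teacher goes through the $b$ steps of the binary search for $\omega$.
At the step that asks whether $\omega\ge t$, it considers the cut $q-tp$ if the answer is yes, and $(t-1)p-q$ otherwise.
It returns the first considered cut whose value at $z$ is at most $-p(z)/2$, and accepts if there is none.
The height is $\beta$.
The width is $2$, except that for $b=0$ there are no cuts and the width is $0$.

\paragraph{The elimination game}
Let $G$ be a game of height $W$, and let $g,r$ be integers with $1\le r\le g/2$.
Let $R$ be the least power of $\beta$ with $R\ge8gW$.
For $\ell=1,\dots,r$ put
\[
\mu_\ell=R^{2(r-\ell)+2},\qquad \sigma_\ell=\mu_\ell/R .
\]
The circuit of the game $E_{g,r}(G)$ contains $g$ disjoint copies of the circuit of $G$, and a new distinguished coordinate $p$.
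We write $p_j$ for the distinguished coordinate of copy $j$, $z^j$ for the part of a query in that copy, and $f^j$ for the cut $f$ placed on it.
The circuit also computes the nodes
\[
\sigma_\ell p,\qquad(\mu_\ell+1)p,\qquad\Bigl(\sum_\ell\mu_\ell\Bigr)p,\qquad p+\sum_jp_j .
\]

The secret consists of a uniformly random sequence of distinct \emph{winners} $j_1,\dots,j_r\in\{1,\dots,g\}$, and a secret $\omega_{\ell,j}$ of $G$ for every $\ell$ and $j$.
These are drawn independently.
The target has $p=1$, equals $\mu_\ell\zeta_{\omega_{\ell,j_\ell}}$ on copy $j_\ell$, and is zero on the other copies.
Put $J_\ell=\{1,\dots,g\}\setminus\{j_1,\dots,j_{\ell-1}\}$.

The teacher rescales the query so that $p(z)=1$.
It first evaluates the cut
\begin{equation}\label{eq:mass}
\Bigl(p+\sum_jp_j\Bigr)-\Bigl(\sum_\ell\mu_\ell\Bigr)p
\end{equation}
and returns it if its value at $z$ is at most $-1/2$.
Otherwise it runs the following \emph{stages} $\ell=1,\dots,r$, stopping as soon as it returns a cut.
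\begin{enumerate}
\item Take the least $j\in J_\ell$ that maximizes $p_j(z)$ over $J_\ell$. Give $z^j$ to the teacher of $G$ with secret $\omega_{\ell,j}$.
\item If that teacher returns $f$, return $f^j+\sigma_\ell p$.
\item If it accepts and $j\ne j_\ell$, return $\sigma_\ell p-p_j$.
\item If it accepts and $j=j_\ell$, return $(\mu_\ell+1)p-p_j$ if the value of this cut at $z$ is at most $-1/2$. Otherwise go to the next stage.
\end{enumerate}
A query that survives all stages is accepted.

The idea is that a query must place substantial mass on some remaining copy.
It then has to finish a whole game in that copy just to learn whether the copy is the winner.
The slack $\sigma_\ell p$ exceeds all later scales, so the losing copies can be used afresh in the next stage.

\begin{lemma}[One elimination]\label{lem:elim}
Let $G$ have size $n$, width $h$ and height $W$, and be $(T,\varepsilon)$-hard.
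Then $E_{g,r}(G)$ is a strict game of size at most $g(n+2)+4r\log_\beta R$, width $\max(h+1,2)$ and height $R^{2r+1}$.
For every $\delta\ge1/g$ it is $(\delta grT/2,\;2\varepsilon+8\delta)$-hard.
\end{lemma}

Each stage spends about $\log_\beta g$ nodes merely because the mass may be spread over $g$ copies.
This overhead is harmless when $G$ itself has size at least $\log g$.
Nesting therefore pushes the loss down to the innermost level, at the cost of one more term in the cuts per level.

\begin{proposition}[Nested elimination]\label{prop:nested}
For every $k\ge1$ there are $c_k>0$ and $n_k$ with the following property.
For all $B=2^b$ and $n\ge n_k$, there is a strict $(T,1/2)$-hard game on a $B$-circuit of size at most $n$, where
\[
T=c_k\,n^2\,(b+1)\,\min\Bigl\{1,\frac{b+1}{\log^{(k)}n}\Bigr\}.
\]
Its width is $k+1$ if $b=0$, and $k+2$ otherwise.
\end{proposition}

\section{Main results: the trichotomy and tight bounds}\label{sec:main}

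\begin{theorem}[Trichotomy]\label{thm:tri}
Let $\Gamma$ be a finite nonempty set of patterns, let $s$ be the length of its longest pattern, and let $V=V_d(\Gamma)$.
As $d\to\infty$, the following hold with constants depending only on $\Gamma$.
\begin{description}
\item[(i)] If $s=1$, then $K(V)=\Theta(d)$.
\item[(ii)] If $s=2$, then $K(V)=\Theta(d\log d)$.
\item[(iii)] If $s\ge3$, then $K(V)=\Omega(d^2/\log\log d)$ and $K(V)=O(d^2)$.
\end{description}
In contrast, $\Kl(V)=\Theta(d\log d)$ whenever $s\ge2$.
\end{theorem}

The upper bound in (ii) covers M-convex and M$^\natural$-convex sets, and more generally the integer polybasic polytopes \cite{FMTK} whose edge directions have bounded entries.
It does not come from a margin in weight space: the inequalities $\theta_i>2\theta_{i+1}>0$ already force an exponentially small one.
Instead we run cutting planes after a nonlinear change of coordinates that keeps two-variable inequalities linear.

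\begin{theorem}[Dependence on support and range]\label{thm:sM}
Let $3\le s\le d$ and $M\ge1$ be integers.
\begin{description}
\item[(i)] $K(V_{s,M})=O(d^2\log(sM))$ and $\Kl(V_{s,M})=O(ds\log(dM))$, with absolute constants.
\item[(ii)] For fixed $s$, $K(V_{s,1})=\Omega(d^2/\log^{(s-1)}d)$ as $d\to\infty$.
\item[(iii)] For every $k\ge0$ there are $c'_k>0$ and $d_k$ such that, if $d\ge d_k$, $s\ge k+3$ and $sM\ge\log^{(k)}d$, then
\[
K(V_{s,M})\ge c'_k\,d^2\log(sM).
\]
\end{description}
The lower bounds hold even if every menu has at most two actions, both in $\{0,\dots,M\}^d$, and $\theta^*$ lies in the probability simplex.
\end{theorem}

\begin{remark}[Scope of the bounds]
All upper bounds are attained by deterministic learners.
Against a deterministic learner, the hard sequence of menus can be fixed in advance by simulation.
Against a randomized learner, the near-quadratic lower bounds use the fact that the environment sees the announced weight.
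They do not need adversarial ties: on our finitely many menus, a lexicographic tie rule acts like a small perturbation of $\hat\theta^t$, and the environment can respond to the perturbed weight.
\end{remark}

\section{Explicit bounds by problem class}\label{sec:classes}

The bounds of \cite{Kitaoka} involve the Euclidean spread of the actions.
In terms of the diameter of the menus, the answer is as follows.

\begin{corollary}[Bounded diameter]\label{cor:L}
For menus $X\subset\Z^d$ of Euclidean diameter at most $L$, the minimax number of mistakes is
\begin{itemize}
\item $\Theta(d)$ if $1\le L<\sqrt2$;
\item $\Theta(d\log d)$ if $\sqrt2\le L<\sqrt3$;
\item $\Omega(d^2/\log\log d)$ and $O(d^2\log L)$ if $L\ge\sqrt3$;
\item $\Theta(d^2\log L)$ if $L\ge\log^{(k)}d$ for some fixed $k$.
\end{itemize}
\end{corollary}

The near-quadratic regime contains very simple forward problems.
In the next statement a graph with $d$ edges is fixed, and each round specifies which edges are available.

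\begin{corollary}[Routes and matchings]\label{cor:graph}
For suitable edge multiplicities, each of the following forward problems forces $\Omega(d^2/\log\log d)$ mistakes, while a late learner makes $O(d\log d)$.
\begin{description}
\item[(a)] The shortest path from vertex $1$ to vertex $3$, with parallel arcs $1\to2$, $2\to3$ and $1\to3$ of positive cost.
\item[(b)] The maximum-weight matching in a four-vertex path with parallel edges of positive weight.
\end{description}
\end{corollary}

The matchings in (b) are the common independent sets of two partition matroids.
So one matroid costs $O(d\log d)$ mistakes, and two matroids can cost $d^{2-o(1)}$ even when every action contains at most two items.

\section{Conclusion}

Among classes defined by finitely many exchange patterns, nearly linearly many mistakes are possible exactly when every exchange involves at most two coordinates.
Beyond that point, generic cutting planes are optimal up to at most a factor $\log\log d$.
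The obstacle is the obligation to commit to a single weight, since the amount of information to be learned stays $O(d\log d)$.
Two questions are left open.
\begin{itemize}
\item \textbf{The iterated logarithm.} For constant $s\ge3$ we have not determined whether $K(V_{s,1})$ is $\Theta(d^2)$ or slightly smaller.
\item \textbf{Large coefficients on two coordinates.} Our bound $O(d\log d)$ for $V_{2,M}$ has a constant that depends on $M$ through Baker's theorem. We do not know the right dependence on $M$.
\end{itemize}

\appendix

\section{Analysis of the learners}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
The action $x^t$ is a vertex of $\Conv X^t$.
Hence $x^t-\hat x^t\ne0$ is a nonnegative combination of the vectors $x^t-y$, where $y$ ranges over the adjacent vertices.
Each of these is a positive multiple of a vector of $V$ and has positive inner product with $\theta^*$.
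Since $\ip{\hat\theta^t}{x^t-\hat x^t}\le0$, one of them has nonpositive inner product with $\hat\theta^t$.
Conversely, under \eqref{eq:cut} the agent chooses $v^+$ from $\{v^+,v^-\}$, and the solver may return $v^-$.
\end{proof}

In the rest of this appendix we assume that $\ip{v}{\theta^*}\ne0$ for all $v$ in the set $V$ under consideration.
A small perturbation achieves this and preserves every strict inequality $\ip{v}{\theta^*}>0$, hence every action $x^t$.
The \emph{cells} are the components of the complement of the hyperplanes $v^\perp$, $v\in V$.

\begin{lemma}[Center of gravity]\label{lem:cog}
Let $Q\subset[-\Lambda,\Lambda]^d$ be an unknown cube of half-side $\rho$.
Suppose that each answer to a query $z$ is a vector $a$ such that $\ip{a}{z}\le0$ and $\ip{a}{\cdot}>0$ on $Q$.
Then some deterministic rule for choosing queries receives at most $3d\ln(\Lambda/\rho)$ answers.
\end{lemma}

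\begin{proof}
Query the centroid of the set of points of $[-\Lambda,\Lambda]^d$ that have nonnegative inner product with all earlier answers.
By Gr\"unbaum's theorem \cite{Grunbaum}, a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.
So each answer multiplies the volume by at most $1-1/e<e^{-1/3}$.
The set always contains $Q$.
\end{proof}

The learners in the next two propositions keep their query unchanged in rounds without a mistake.

\begin{proposition}\label{prop:upper}
For all $s,M\ge1$, $K(V_{s,M})=O(d^2\log(2sM))$.
\end{proposition}

\begin{proof}
Consider the polyhedron defined by $\ip{v}{\theta}\ge1$ for all $v\in V_{s,M}$ with $\ip{v}{\theta^*}>0$.
It contains a multiple of $\theta^*$ and lies in an orthant, so it has a vertex $\bar\theta$.
This vertex solves $A\bar\theta=\mathbf1$ for a nonsingular integer matrix $A$ with rows in $V_{s,M}$.
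Cramer's rule and Hadamard's inequality give
\[
\|\bar\theta\|_\infty\le(sM^2+1)^{d/2}\le(2sM)^d .
\]
Since $\|v\|_1\le sM$, the cube of half-side $1/(2sM)$ around $\bar\theta$ lies in the cell of $\theta^*$.
Apply Lemma~\ref{lem:cog} with $\Lambda=(2sM)^d+1$ to the vectors from Lemma~\ref{lem:exchange}.
\end{proof}

\begin{proposition}\label{prop:two}
For fixed $M$, $K(V_{2,M})=O(d\log d)$.
\end{proposition}

We use the following case of Baker's theorem \cite[Theorem~3.1]{Baker}.
For primes $\pi_1,\dots,\pi_m$ there is a constant $C$ such that, for all $H\ge2$ and all integers $n_i$ with $|n_i|\le H$, the sum $\sum_in_i\ln\pi_i$ is either zero or at least $H^{-C}$ in absolute value.

\begin{proof}
We may assume $d,M\ge2$.

\textbf{Step 1} (the cell in logarithmic coordinates).
Form a directed multigraph on $\{1,\dots,d\}$.
For $i\ne j$ and integers $1\le a,a'\le M$, include an arc from $i$ to $j$ of length $\lambda=\ln(a/a')$ whenever
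\[
\ln|\theta^*_i|-\ln|\theta^*_j|>\lambda .
\]
A weight that has the signs of $\theta^*$ and satisfies all these inequalities lies in the cell of $\theta^*$.

Summing the inequalities shows that every directed cycle has negative length.
The length of a simple cycle is an integer combination of the logarithms of the primes up to $M$, with coefficients at most $d\log M$ in absolute value.
By Baker's theorem it is at most $-d^{-C'}$, where $C'>0$ depends only on $M$.

Add $\gamma=d^{-C'-1}$ to the length of every arc.
No cycle acquires positive length.
Let $y_i$ be the largest new length of a walk starting at $i$, the empty walk included.
Put $\kappa=1/(d(1+\ln M))$.
Then $0\le y_i\le1/\kappa$, and $y_i-y_j\ge\lambda+\gamma$ for every arc.
Consequently $\theta$ lies in the cell of $\theta^*$ whenever
\begin{equation}\label{eq:logbox}
\sgn\theta_i=\sgn\theta_i^*\quad\text{and}\quad\bigl|\ln|\theta_i|-y_i\bigr|\le\gamma/4\qquad\text{for all }i .
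\end{equation}

\textbf{Step 2} (a change of coordinates).
Let $\varphi(x)=\sgn(x)|x|^\kappa$, applied to vectors coordinatewise.
This function is odd, increasing and multiplicative.
So $ax>-a'x'$ is equivalent to $\varphi(a)\varphi(x)>-\varphi(a')\varphi(x')$, and
\begin{equation}\label{eq:power}
\sgn\ip{v}{\theta}=\sgn\ip{\varphi(v)}{\varphi(\theta)}\qquad(v\in V_{2,M},\ \theta\in\R^d).
\end{equation}

Let $Q$ be the cube of half-side $\kappa\gamma/8$ whose center has coordinates $\sgn(\theta_i^*)e^{\kappa y_i}$.
These have absolute value in $[1,e]$, so $Q\subset[-3,3]^d$.
Since $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, every point of $\varphi^{-1}(Q)$ satisfies \eqref{eq:logbox}.

The learner runs the rule of Lemma~\ref{lem:cog} and announces $\varphi^{-1}(z)$ when the query is $z$.
After a mistake it takes $v$ from Lemma~\ref{lem:exchange} and uses $\varphi(v)$ as the answer, which is valid by \eqref{eq:power}.
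It makes at most $3d\ln(24/(\kappa\gamma))=O(d\log d)$ mistakes.
\end{proof}

\begin{proposition}\label{prop:late}
For every $V$, $\Kl(V)\le d\log(|V|+1)$.
\end{proposition}

\begin{proof}
There are at most $(|V|+1)^d$ cells.
All weights in a cell have the same unique maximizer on a given $V$-menu, because optimality of a vertex is decided along its edges.
Keep the cells that agree with all actions observed so far.
On seeing $X^t$, choose a weight from a kept cell whose maximizer is the most common one among the kept cells.
Each mistake removes at least half of them, and the cell of $\theta^*$ is never removed.
\end{proof}

\section{Analysis of nested elimination}\label{app:games}

\begin{lemma}\label{lem:search}
For $0<\delta<1$, the search game is $(\delta(b+1),4\delta)$-hard.
\end{lemma}

\begin{proof}
If $b=0$, then $\lfloor\delta\rfloor=0$ and there is nothing to prove.
Let $b\ge1$.
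The answers so far depend only on the bits of $\omega$ that the teacher has inspected.
When it inspects a new bit, that bit is uniform given the past.
The two cuts between which the bit decides sum to $-p$, so one of them has value at most $-p(z)/2$.
Hence the teacher stops at this bit with probability at least $1/2$.
Each query therefore inspects at most two new bits in expectation.
Acceptance requires all $b$ bits to have been inspected.
By Markov's inequality, its probability within $\delta(b+1)$ queries is at most $2\delta(b+1)/b\le4\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
\textbf{Step 1} (returned cuts are violated by the query).
For \eqref{eq:mass} and for rule (4) this holds by definition.
Suppose that a query with $p(z)=1$ reaches stage $\ell$.
Then $\sum_jp_j(z)>\sum_i\mu_i-3/2$, and $p_{j_i}(z)<\mu_i+3/2$ for all $i<\ell$.
Therefore
\[
\sum_{j\in J_\ell}p_j(z)>\mu_\ell-\frac{3\ell}2\ge\frac{\mu_\ell}2 .
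\]
The index chosen in rule (1) satisfies $p_j(z)\ge\mu_\ell/(2g)\ge4\sigma_\ell$.
In particular, $z^j$ is a legal query of $G$.
The cuts in rules (2) and (3) have value at most $\sigma_\ell-p_j(z)/2\le-\sigma_\ell\le-1/2$.

\textbf{Step 2} (returned cuts are positive at the target).
The cut \eqref{eq:mass} and the cut in rule (4) have value $1$.
In rule (2) with $j=j_\ell$, the value is $\mu_\ell f(\zeta_{\omega_{\ell,j_\ell}})+\sigma_\ell>0$.

Now let $j\in J_\ell\setminus\{j_\ell\}$.
On copy $j$ the target is zero, or is $\mu_i$ times a target of $G$ for some $i>\ell$.
In the latter case $\mu_i\le\sigma_\ell/R$.
So the cuts in rules (2) and (3) have value at least $\sigma_\ell(1-W/R)>0$.

\textbf{Step 3} (size, width and height).
The copies use $gn$ nodes.
The forms $\beta^ip$ for $1\le i\le2r\log_\beta R$ use at most $4r\log_\beta R$ nodes, and they include all $\sigma_\ell p$ and $\mu_\ell p$.
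The coordinate $p$ and the remaining sums use $1+r+(r-1)+g\le2g$ nodes.

Rule (2) appends one new node, with coefficient $1$, to a cut of $G$.
All other cuts are differences of two nodes.
At any target, every cut has absolute value at most $W\mu_1+\sigma_1\le R^{2r+1}$.

\textbf{Step 4} (hardness of one stage).
Fix a strategy and a stage $\ell$.
A query \emph{visits} $j$ if it reaches stage $\ell$ and rule (1) chooses $j$ there.
The index $j$ is \emph{solved} when the teacher with secret $\omega_{\ell,j}$ first accepts.
It is solved \emph{quickly} if this happens within its first $\lfloor T\rfloor$ visits, and \emph{slowly} otherwise.
Put $m=\lceil\delta g\rceil\le2\delta g$.
Call the stage \emph{lucky} if one of the following events occurs.
\begin{description}
\item[(A)] The winner $j_\ell$ is solved quickly.
\item[(B)] The winner $j_\ell$ is among the first $m$ indices that are solved slowly.
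\end{description}

For (A), condition on all winners and on all inner secrets except $\omega_{\ell,j_\ell}$.
The run depends on this remaining secret only through the answers of its teacher.
So the visits to $j_\ell$ form a strategy for $G$, and (A) has probability at most $\varepsilon$.

For (B), condition instead on all inner secrets and on $j_1,\dots,j_{\ell-1}$.
Then $j_\ell$ is uniform on $J_\ell$, which has at least $g/2$ elements.
Consider a fictitious run in which stage $\ell$ treats every index as a non-winner.
No query gets beyond stage $\ell$ in this run, so it does not depend on $j_\ell,\dots,j_r$.
It agrees with the true run up to the moment at which $j_\ell$ is solved.
Thus (B) requires $j_\ell$ to belong to a fixed set of at most $m$ indices, and has probability at most $4\delta$.

\textbf{Step 5} (all stages).
Each stage is lucky with probability at most $\varepsilon+4\delta$.
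By Markov's inequality, with probability at least $1-2\varepsilon-8\delta$ more than $r/2$ stages are not lucky.

Suppose this happens and some query is accepted.
By then every winner has been solved.
At a stage that is not lucky, $m$ non-winners were solved slowly before the winner.
Each of them was visited more than $T$ times, and every such visit ended with a cut at that stage.
A query ends at only one stage.
Hence more than $(r/2)mT\ge\delta grT/2$ queries preceded the accepted one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nested}]
All implied constants depend only on $k$.
Put $\delta=2^{-k-5}$.
Let $g_1,\dots,g_k\ge1/\delta$ be integers with
\begin{equation}\label{eq:tower}
\log g_i\le g_{i-1}+1\qquad(2\le i\le k).
\end{equation}
Write $P_i=g_1\cdots g_i$, with $P_0=1$, and set
\[
\lambda=\lceil\log_\beta g_1\rceil,\qquad r_1=\Bigl\lfloor\frac{g_1}{2\lambda}\Bigr\rfloor,\qquad r_i=\Bigl\lfloor\frac{g_i}2\Bigr\rfloor\quad(i\ge2).
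\]
Since $g_1\ge64$, we have $2\lambda\le g_1$, so $r_1\ge1$ and $r_1\ge g_1/(4\lambda)$.
Let $G_0$ be the search game and $G_i=E_{g_i,r_i}(G_{i-1})$.
By Lemma~\ref{lem:elim}, $G_k$ is strict and has the stated width.

\textbf{Step 1} (size).
Let $W_i$ be the height of $G_i$, and let $R_i$ be the number $R$ used to build it.
Then
\[
\log_\beta R_i\le4+\log_\beta g_i+\log_\beta W_{i-1}.
\]
We claim that the size of $G_i$ and $\log_\beta W_i$ are both $O(P_i)$.
For $i=1$ we have $\log_\beta R_1\le6\lambda$, so $r_1\log_\beta R_1\le3g_1$.
For $i\ge2$, induction and \eqref{eq:tower} give $\log_\beta R_i=O(P_{i-1})$, so $r_i\log_\beta R_i=O(P_i)$.
In both cases the claim follows from Lemma~\ref{lem:elim}.
Let $C\ge1$, depending only on $k$, be such that $G_k$ has size at most $CP_k$.

\textbf{Step 2} (hardness).
By Lemmas~\ref{lem:search} and~\ref{lem:elim}, $G_k$ is $(T,\varepsilon)$-hard with
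\[
T=\delta(b+1)\prod_{i=1}^k\frac{\delta g_ir_i}2=\Omega\Bigl(\frac{(b+1)P_k^2}{\lambda}\Bigr).
\]
The quantity $\varepsilon+8\delta$ starts at $12\delta$ and doubles at each level.
So $\varepsilon\le12\cdot2^k\delta<1/2$.

\textbf{Step 3} (choice of parameters).
Take $g_i=\lceil\log^{(k-i)}n\rceil$ for $i<k$, and $g_k=\lfloor n/(CP_{k-1})\rfloor$.
For large $n$ we have $1/\delta\le g_i\le2\log^{(k-i)}n$ for all $i$, which gives \eqref{eq:tower}.
The size is at most $n$, and $P_k\ge n/(2C)$.
Finally, $\log\beta\ge(b+1)/2$, so
\[
\lambda=O\Bigl(1+\frac{\log^{(k)}n}{b+1}\Bigr).
\]
Substituting in Step 2 completes the proof.
\end{proof}

\section{From games to menus}\label{app:translate}

We identify a vector $v$ with the linear form $\ip{v}{\cdot}$.
A \emph{$T$-hard instance over $V\subset\Z^m$} consists of a finite probability space of secrets $\omega$, each with a target $\theta_\omega\in\R^m$ and a teacher.
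Given any $w\in\R^m$, the teacher either accepts or returns $v\in V$ with $\ip{v}{w}\le0<\ip{v}{\theta_\omega}$.
Every strategy must have probability at most $1/2$ of acceptance within $\lfloor T\rfloor$ queries.
Unused coordinates may be added freely, with target value $1$.

\begin{lemma}\label{lem:yao}
If there is a $T$-hard instance over $V$, then $K(V)\ge\lfloor T\rfloor/2$.
This holds with menus $\{v^+,v^-\}$ and $\{0\}$, and with $\theta^*$ a positive multiple of a target.
\end{lemma}

\begin{proof}
The environment gives $\hat\theta^t$ to the teacher.
It presents $\{v^+,v^-\}$ if $v$ is returned, and $\{0\}$ otherwise.
Fix the learner's random bits.
By Lemma~\ref{lem:exchange}, the learner is then a strategy, and each rejected query is a mistake.
So with probability at least $1/2$ over $\omega$, the first $\lfloor T\rfloor$ rounds are all mistakes.
Averaging over the random bits, some fixed $\omega$ gives at least $\lfloor T\rfloor/2$ expected mistakes.
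\end{proof}

\paragraph{The translation principle}
The next three lemmas share one argument.
Start from a $T$-hard instance or a strict $(T,1/2)$-hard game.
Choose a linear map $\pi$ from a new space to its query space, a finite list of linear forms on the new space called \emph{guards}, and a linear form $\hat f$ on the new space for each possible answer $f$.
None of these may depend on the secret.
Suppose that the following hold.
\begin{description}
\item[(a)] If all guards are positive at $w$, then $\pi(w)$ is a legal query and $\hat f(w)\le f(\pi(w))$ for all $f$.
\item[(b)] For each secret there is a new target at which all guards are positive, and so is $\hat f$ for every $f$ that its teacher can return.
\end{description}
The new teacher returns the first guard that is nonpositive at $w$, if there is one.
Otherwise it consults the old teacher on $\pi(w)$, and accepts or returns $\hat f$ accordingly.
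Its answers are valid by (a) and (b).
A strategy against it can be simulated against the old teacher with no more queries.
So we obtain a $T$-hard instance over the guards and the forms $\hat f$.

\begin{lemma}[Removing the circuit]\label{lem:circuit}
A strict $(T,1/2)$-hard game of width $h$ on a $B$-circuit of size $n$ yields a $T$-hard instance in dimension at most $2n$, with positive targets.
Its vectors lie in $V_{\max(h,3),B}$, and each has at most one entry outside $\{0,\pm1\}$.
\end{lemma}

\begin{proof}
For each coordinate node $x$, use one variable $w_x=w_x^+=w_x^-$.
Let $\pi$ be the projection onto these variables.
Every other node has a defining expression $x=\sum_ya_yy$ with one or two terms and positive coefficients.
Give it two variables $w_x^+,w_x^-$ and the guards
\[
w_x^+-\sum_ya_yw_y^+,\qquad\sum_ya_yw_y^--w_x^- .
\]
Also include the guard $w_p$.
If all guards are positive, then $\pi(w)$ is legal, and by induction $w_x^-\le x(\pi(w))\le w_x^+$ for every node $x$.
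Translate a cut $f=\sum_xa_xx$ into
\[
\hat f=\sum_{a_x>0}a_xw_x^-+\sum_{a_x<0}a_xw_x^+ .
\]
This gives (a).

For (b), perturb $\zeta_\omega$ to a point $\zeta$ with positive coordinates.
By strictness, we can keep positive the finitely many cuts that its teacher can return.
All nodes are positive at $\zeta$.
Set $w_x=x(\zeta)$ for the coordinate nodes, and $w_x^\pm=(1\pm\eta)^ix(\zeta)$ for the $i$th of the other nodes.
All guards are positive for $0<\eta<1$, and $\hat f(w)\to f(\zeta)$ as $\eta\to0$.
\end{proof}

\begin{lemma}[Removing large coefficients]\label{lem:plane}
Let $B=2^b\ge2$ and $h\ge3$.
Suppose that a $T$-hard instance in dimension $m$ has positive targets and uses vectors of $V_{h,B}$ with at most one entry outside $\{0,\pm1\}$.
Then there is a $T$-hard instance over $V_{h+B^2,1}$ in dimension at most $5(m+B^2)$, with positive targets.
\end{lemma}

\begin{proof}
Add fewer than $B^2$ unused coordinates and divide the coordinates into blocks of size $B^2$.
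Identify each block with the affine plane over the field with $B$ elements.
This plane has $B^2$ non-vertical lines of $B$ points each.
Every point lies on $B$ of them, and any two of those meet only in that point.

For every set $S$ that is a non-vertical line or a single point, add variables $y_S^+,y_S^-$ and the guards
\[
y_S^+-\sum_{i\in S}w_i,\qquad\sum_{i\in S}w_i-y_S^- .
\]
This multiplies the dimension by five.
Let $\pi$ be the projection onto the variables $w_i$.

For $2\le t\le B$, choose $t$ non-vertical lines $S_1,\dots,S_t$ through $i$.
Then
\[
tw_i=\sum_{c=1}^t\Bigl(\sum_{j\in S_c}w_j-\sum_{j\in S_c\setminus\{i\}}w_j\Bigr).
\]
Accordingly, replace a term $tw_i$ or $-tw_i$ in an answer by
\[
\sum_{c=1}^t\Bigl(y_{S_c}^--\sum_{j\in S_c\setminus\{i\}}y_{\{j\}}^+\Bigr)
\qquad\text{or}\qquad
\sum_{c=1}^t\Bigl(-y_{S_c}^++\sum_{j\in S_c\setminus\{i\}}y_{\{j\}}^-\Bigr),
\]
respectively, and keep the terms with coefficient $\pm1$.
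The replacement uses $tB\le B^2$ distinct new variables.
If the guards are positive, it is at most the term it replaces, which gives (a).
For (b), keep the old target and set $y_S^\pm=(1\pm\eta)\sum_{i\in S}w_i$ with $\eta>0$ small.
\end{proof}

\begin{lemma}[Reduction to any one pattern]\label{lem:pattern}
Let $a=(a_1,\dots,a_s)$ be a pattern with $s\ge3$.
A $T$-hard instance over $V_{3,1}$ in dimension $m$ yields a $T$-hard instance over $V_d(\{a\})$ for every $d\ge12m+s+3$.
Its vectors place $a_1,a_2,a_3$, up to a common sign, in three fixed disjoint groups of coordinates.
\end{lemma}

\begin{proof}
\textbf{Step 1} (three lists).
Reserve coordinates $i_4,\dots,i_s$ for $a_4,\dots,a_s$, and form three further groups of $4m+2$ coordinates.
To a coordinate $i$ in the first, second or third group attach the variable
\[
a_1\theta_i,\qquad a_2\theta_i,\qquad\text{or}\qquad a_3\theta_i+\sum_{c=4}^sa_c\theta_{i_c},
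\]
respectively.
We obtain three lists of variables, which can jointly take arbitrary real values.
Number the lists $0,1,2$ modulo $3$.
A sum of three variables, one from each list, is a form in $V_d(\{a\})$, and so is its negative.
All guards and translated answers below are of this kind.

\textbf{Step 2} (estimates of zero).
Choose a variable $o_0=o_0^+=o_0^-$ in list $0$, a variable $o_1=o_1^+=o_1^-$ in list $1$, and two variables $o_2^+,o_2^-$ in list $2$.
Subtracting $o_0$ from list $0$, subtracting $o_1$ from list $1$ and adding $o_0+o_1$ to list $2$ is a linear map that changes none of our forms.
We apply it to every query, so that $o_0=o_1=0$.
Use the guards
\[
o_0+o_1+o_2^+,\qquad-(o_0+o_1+o_2^-).
\]
When they are positive, $o_c^-\le0\le o_c^+$ for every list $c$.

\textbf{Step 3} (estimates of $\pm w_i$).
For each old coordinate $i$, choose a variable $w_i=x_{i,0}^+=x_{i,0}^-$ in list $0$.
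The normalized values of these variables define $\pi$.
For $c=1,\dots,5$, choose two new variables $x_{i,c}^+,x_{i,c}^-$ in list $c$, with the guards
\[
x_{i,c}^++x_{i,c-1}^-+o_{c+1}^-,\qquad-\bigl(x_{i,c}^-+x_{i,c-1}^++o_{c+1}^+\bigr),
\]
where the index of $o$ is taken modulo $3$.
In total, each list supplies at most $4m+2$ variables.
If all guards are positive, induction on $c$ gives
\[
x_{i,c}^-\le(-1)^cw_i\le x_{i,c}^+ .
\]

As $c$ runs from $0$ to $5$, every combination of a parity and a list occurs.
So every list contains lower estimates of $w_i$, of $-w_i$ and of $0$.
An old answer is a sum of three terms, each of the form $\pm w_i$ or $0$.
Replace them by their lower estimates in lists $0$, $1$ and $2$, respectively.
This gives (a).

For (b), let $w$ be the old target, and set $o_0=o_1=0$, $o_2^\pm=\pm\eta$ and $x_{i,c}^\pm=(-1)^cw_i\pm2c\eta$.
Every guard is at least $\eta$.
The translated answers tend to their old values as $\eta\to0$.
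\end{proof}

\section{Proofs of the main results and of the bounds by problem class}

\begin{proof}[Proof of Theorem~\ref{thm:sM}]
\textbf{(i)}
Apply Propositions~\ref{prop:upper} and~\ref{prop:late}, using $|V_{s,M}|+1\le(2dM+1)^s$.

\textbf{(ii)}
Apply Proposition~\ref{prop:nested} with $b=0$, $k=s-1$ and $n=\lfloor d/2\rfloor$.
The game has width $s$.
Lemma~\ref{lem:circuit} turns it into an $\Omega(d^2/\log^{(s-1)}d)$-hard instance over $V_{s,1}$.
Now use Lemma~\ref{lem:yao}.

\textbf{(iii)}
We use Proposition~\ref{prop:nested} with $k+1$ levels, so the width is $k+3\le s$.

If $M\ge s$, let $B$ be the largest power of two with $B\le M$, and let $n=\lfloor d/2\rfloor$.
Lemma~\ref{lem:circuit} gives an instance over $V_{s,M}$.

If $M<s$, then $s^2\ge\log^{(k)}d$, so $s$ is large when $d$ is large.
Let $B$ be the largest power of two with $B^2\le s/20$, and let $n=\lfloor d/20\rfloor$.
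For large $d$ we have $B\ge2$ and $k+3+B^2\le s$.
Lemmas~\ref{lem:circuit} and~\ref{lem:plane} give an instance over $V_{s,1}$ in dimension at most $5(2n+B^2)\le d$.

In both cases $b+1=\Omega(\log(sM))$, and $\log(sM)\ge\log^{(k+1)}d$.
So the minimum in Proposition~\ref{prop:nested} is $\Omega(1)$, and the instance is $\Omega(d^2\log(sM))$-hard.
Lemma~\ref{lem:yao} gives the bound.

In (ii) and (iii) all targets are positive, so they can be scaled into the probability simplex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
\textbf{Upper bounds.}
If $s=1$, announce a vector of signs, and after a mistake flip the coordinate named by Lemma~\ref{lem:exchange}.
A flipped sign is correct, so there are at most $d$ mistakes.
The other upper bounds follow from Propositions~\ref{prop:upper}, \ref{prop:two} and~\ref{prop:late}, because $V\subseteq V_{s,M}$ for a constant $M$.

\textbf{Lower bound for $s=1$.}
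Give $\theta^*$ independent uniform signs, and present one menu $\{v^+,v^-\}$ for each coordinate.
Each round is a mistake with probability at least $1/2$.

\textbf{Lower bound for $s\ge2$, including late learners.}
Let $a\in\Gamma$ have length $s$, and let $m$ be the largest power of two with $2m+s-2\le d$.
Draw $t_1,\dots,t_m$ independently and uniformly from $\{0,\dots,m-1\}$.
For $1\le i,j\le m$, define $\theta^*$ up to scaling by
\[
a_1\theta^*_i=t_i+\tfrac12,\qquad a_2\theta^*_{m+j}=-j ,
\]
with all other coordinates zero.
Let $v$ have $a_1$ at $i$, $a_2$ at $m+j$, and the remaining entries of $a$ on zero coordinates of $\theta^*$.
The agent chooses $v^+$ from $\{v^+,v^-\}$ exactly when $t_i\ge j$.
Present the menus of a binary search for each $t_i$.
In each of these $m\log m$ rounds, the agent's choice is a fair coin given the past and the menu.
So the expected number of mistakes is at least $(m\log m)/2$.

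\textbf{Lower bound for $s\ge3$.}
Let $m=\lfloor(d-s-3)/12\rfloor$.
The proof of Theorem~\ref{thm:sM}(ii) gives an $\Omega(m^2/\log\log m)$-hard instance over $V_{3,1}$ in dimension $m$.
Apply Lemma~\ref{lem:pattern} to a pattern of length $s$, and then Lemma~\ref{lem:yao}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:L}]
A menu of diameter at most $L$ is a $V$-menu for $V=\{v\in\Z^d:0<\|v\|_2\le L\}$.
Conversely, the menus $\{v^+,v^-\}$ in our lower bounds have diameter $\|v\|_2$.
In the first two cases $V$ equals $V_{1,1}$ and $V_{2,1}$, and Theorem~\ref{thm:tri} applies.
If $L\ge\sqrt3$, then
\[
V_{3,1}\subseteq V\subseteq V_{\min(d,\lfloor L^2\rfloor),\lfloor L\rfloor},
\]
and parts (i) and (ii) of Theorem~\ref{thm:sM} apply.

If $L\ge\log^{(k)}d$, take $s=\min(d,\lfloor L\rfloor)$ and $M=\lfloor\sqrt L\rfloor$.
Then $V_{s,M}\subseteq V$ and $\log(sM)=\Omega(\log L)$.
For large $d$ we also have $s\ge k+4$ and $sM\ge\log^{(k+1)}d$.
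So Theorem~\ref{thm:sM}(iii) applies with $k+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Take the instance for the pattern $(1,1,-1)$ from the proof of Theorem~\ref{thm:tri}(iii).
Its answers $v$ are the forms $\pm(\theta_i+\theta_j-\theta_l)$, with $i$, $j$, $l$ in the first, second and third group.
Adding $\lambda$ to the first two groups and $2\lambda$ to the third changes none of them.
So we may take all target weights positive, or all negative.

For (a), let the groups be the arcs $1\to2$, $2\to3$ and $1\to3$, and let the costs be $-\theta^*>0$.
When only the three arcs of $v$ are available, the menu is $\{v^+,v^-\}$.

For (b), let the first two groups be the two outer bundles of edges and the third group the middle bundle, with $\theta^*>0$.
When only the three edges of $v$ are available, the agent's unique optimal matching is $v^+$.
The matching $v^-$ is at least as good under $\hat\theta^t$, so the solver can return an action other than $v^+$.

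In both cases the proof of Lemma~\ref{lem:yao} gives the lower bound.
Every action has at most two edges, so all menus are $V_{4,1}$-menus, and Proposition~\ref{prop:late} gives the bound for late learners.
\end{proof}

\end{document}
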